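# The Price of Strong Truthfulness in Interactive Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive regret minimization query shows a user $s$ tuples per round and records the one the user likes best. It must return a tuple whose regret ratio is at most $\epsilon$ under the user's unknown linear utility function. Xie, Wong and Lall required algorithms to be *strongly truthful*, that is, to display only tuples of the database. We determine what this requirement costs.

For every fixed $\epsilon\in(0,1)$, every dimensionality $d$ and every question size $2\le s\le 2^{d^{1/3}}$, the optimal number of rounds is $\Theta(d\log d/\log s)$ with true tuples and $\Theta(d/\log s)$ with artificial tuples. The price of strong truthfulness is therefore a factor $\Theta(\log d)$. The lower bound holds on Boolean databases, even if the user asks for only 1% of the best utility.

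We also settle the case of fixed $d$. There, true tuples achieve the optimal $\Theta(\lceil\log_s(1/\epsilon)\rceil)$ rounds, and finding the exact favorite in a database with $b$-bit values takes $\Theta(\lceil b/\log s\rceil)$ rounds. All our algorithms are deterministic, and their round counts do not depend on the number of tuples.

**KEYWORDS:** regret minimization; user interaction; query complexity

## 1 INTRODUCTION

Suppose that Bob is looking for an apartment on a rental site. He cannot write down how he weighs rent against size or travel time, but he can pick the best of a few offers. The site wants to ask him a few such questions and then recommend an apartment that is guaranteed to be nearly his favorite.

The first algorithm for this problem [15] invents offers that isolate individual attributes. Xie, Wong and Lall [19] argued that invented offers mislead users and introduced strongly truthful algorithms. They obtained an optimal algorithm for two attributes. For $d\ge3$ attributes and $n$ tuples, their worst-case bounds were $\Omega(\log_s n)$ and $O(n/s)$ rounds.

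This leaves a basic question: *does a system that shows only real tuples have to ask more questions for the same regret, and if so, how many more?*

We show that it does. For a fixed regret ratio and pairwise questions, the task is exactly as hard, up to a constant factor, as sorting $d$ tuples. With artificial tuples, $O(d)$ questions suffice. Table 1 summarizes the results.

| Regime | True tuples | Artificial tuples |
|---|---|---|
| $\epsilon$ fixed, $s\le2^{d^{1/3}}$ | $\Theta(d\log d/\log s)$ | $\Theta(d/\log s)$ |
| $\epsilon\le\frac12$, $C(d/\epsilon)^{12}\le s\le2^{d^{1/3}}$ | $\Theta(d\log_s(d/\epsilon))$ | $O(d\log_s(1/\epsilon))$ |
| $d$ fixed, $\epsilon\le\frac12$ | $\Theta(\lceil\log_s(1/\epsilon)\rceil)$ | same order |
| $d$ fixed, $\epsilon=0$, $b$-bit values | $\Theta(\lceil b/\log s\rceil)$ | same order |

*Table 1: Optimal worst-case numbers of rounds. $C$ is an absolute constant.*

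**Contributions.**

- We prove an $\Omega(d\log_s d)$ lower bound for strongly truthful algorithms at any fixed regret ratio.
- We match it with SortCut, which sorts $O(d)$ tuples once and then asks $O(d)$ more questions.
- We give Balance, which matches the bound for large questions, including those that allow far fewer than $d$ rounds.
- We give Shrink, which is optimal in every fixed dimensionality and for every question size.

The lower bound concerns algorithms that always meet the regret guarantee, as those of [19, 20] do. They may be randomized. We count rounds only and do not optimize running time.

**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and states the lower bounds. Section 4 presents SortCut and Balance, and Section 5 presents Shrink. Section 6 concludes. All proofs are in the appendices.

## 2 RELATED WORK

Nanongkai et al. [15] introduced interactive regret minimization. For pairwise questions, they gave an $O(d\log(d/\epsilon))$ algorithm with artificial tuples and an $\Omega(d\log(1/\epsilon))$ lower bound. The model of [19] was later applied to finding one of the top-$k$ tuples [18] and to high-dimensional data [11].

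Jamieson and Nowak [7] showed that comparisons among given points are efficient on average but can be inefficient in the worst case. The strongest worst-case guarantees we know for true tuples use the inference technique of Kane et al. [8]. Zhang, Tatti and Gionis [20] obtain $O(d\log^2(d/\epsilon)\log n)$ comparisons. Cohen-Addad et al. [4] find the exact optimum with $O(k\log k\log n)$ comparisons, where the *conic dimension* $k$ is bounded in terms of $d$ and the bit length.

We remove the factor $\log n$, which can be $\Omega(d)$ even at a fixed regret ratio. We also handle every question size and obtain matching bounds in the regimes of Table 1. To our knowledge, no earlier lower bound separates the worst-case complexities of true and artificial tuples at a positive regret ratio.

Several of our ingredients are borrowed. The use of consecutive differences in a sorted sample comes from [8]. Cutting near the centroid is standard [3, 12], as is choosing a subset of maximum determinant [1]. The translation argument behind Balance adapts Minty's parametrization of monotone maps [14].

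## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A database is a finite set $D\subseteq[0,1]^d$ with $d\ge2$, in which every attribute takes the value 1 somewhere. The user has an unknown nonzero vector $u\ge0$, and the *utility* of $x$ is $u\cdot x$. The *regret ratio* of $p\in D$ is
$$1-\frac{u\cdot p}{\max_{x\in D}u\cdot x}.$$

The *spread* of $S\subseteq D$ is its largest utility minus its smallest. A tuple of $S$ is an *$\epsilon$-winner* of $S$ if its utility is within $\epsilon$ times the spread of the largest utility in $S$. Utilities are nonnegative, so an $\epsilon$-winner of $D$ has regret ratio at most $\epsilon$.

We write $|\cdot|$ for the Euclidean norm. A database has *$b$-bit values* if all its values are multiples of $2^{-b}$.

### 3.2 Interactive Framework

In each round the algorithm displays at most $s$ tuples, and the user picks one of maximum utility. Ties are broken arbitrarily. The algorithm is *strongly truthful* if every displayed tuple lies in $D$. We study the two problems of [19]:

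- **Interactive Regret Minimization (IRM):** return a tuple of $D$ with regret ratio at most $\epsilon$.
- **Maximum Utility Point Determination (MUD):** the case $\epsilon=0$.

A randomized algorithm is a distribution over correct deterministic algorithms. Its cost is its expected number of rounds for the worst user.

### 3.3 Lower Bound

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$. For all sufficiently large $d$ and all $2\le s\le2^{d^{1/3}}$, there is a database $D\subseteq\{0,1\}^d$ with at most $sd^2$ tuples on which every strongly truthful algorithm needs $\Omega(d\log_s d)$ rounds.*

The database has two kinds of attributes, which we call *noise* and *signature*. The hard user cares only about noise. The algorithm must nevertheless rule out a similar user who strongly prefers the signature of one unseen tuple.

Such a preference changes the differences between displayed tuples by only about $d^{-1/2}$. Ruling it out requires $\Omega(d)$ comparisons that are polynomially close to ties. Because the tuples are real, the algorithm can create these near ties only by learning $\Omega(d\log d)$ bits about the noise.

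For small $\epsilon$ we use the counting argument of [15, 19], in the following form.

**Lemma 3.2.** *Even with artificial tuples, IRM needs $\Omega(d\log_s(1/\epsilon))$ rounds when $\epsilon\le1/(4d^2)$, and MUD on $b$-bit values needs $\Omega(db/\log s)$ rounds.*

Together, these results give the lower bound $\Omega(d\log_s(d/\epsilon))$ for true tuples whenever $\epsilon\le\frac12$ and $s\le2^{d^{1/3}}$.

### 3.4 The Price of Truthfulness

As a baseline, we record an elementary bound for artificial tuples.

**Lemma 3.3.** *With artificial tuples, IRM can be solved deterministically in $O(\lceil d\log_s(2/\epsilon)\rceil)$ rounds.*

Combining it with Theorem 3.1 and the algorithms of Section 4 gives our main result.

**Theorem 3.4.** *Fix $\epsilon\in(0,1)$ and let $2\le s\le2^{d^{1/3}}$. The optimal worst-case number of rounds for IRM is $\Theta(d\log d/\log s)$ for strongly truthful algorithms and $\Theta(d/\log s)$ for unrestricted algorithms.*

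## 4 D-DIMENSIONAL ALGORITHMS

Both algorithms in this section return an $\epsilon$-winner of any finite set $D\subseteq\mathbb R^d$.

### 4.1 Information Maintenance

Let $k\le d+1$ be the dimension of the span of $\{(x,1):x\in D\}$. Identify this span with $\mathbb R^k$, and write $\hat x$ for the image of $(x,1)$. Affine functions on $D$ then correspond to vectors $f\in\mathbb R^k$ through $f(x)=f\cdot\hat x$. A linear change of the vectors $\hat x$ is always accompanied by the dual change of $f$, so that $f(x)$ is preserved.

Let $f^*$ be the user's utility, shifted and scaled to have minimum 0 and maximum 1 on $D$. If the utility is constant, let $f^*=0$.

Like [19], we maintain a convex *candidate utility range* $\mathcal R$ containing $f^*$. We relax each constraint slightly, so that the volume of $\mathcal R$ cannot become too small. Let $c$ be the centroid of $\mathcal R$. Let $\sigma(p,q)$ be the standard deviation of $f(p)-f(q)$ when $f$ is uniform in $\mathcal R$.

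### 4.2 The SortCut Algorithm

If $D$ has at most $2k$ tuples, we find its best tuple by a tournament. Otherwise, let $\tau=\epsilon/(126k)$.

**Algorithm 1: SortCut**

1. Choose $2k$ tuples $Y\subseteq D$ maximizing $\det\sum_{y\in Y}\hat y\hat y^\top$.
2. Sort $Y$ by decreasing utility into $y_1,\dots,y_{2k}$. Define
$$\|f\|_Y=|f(y_{2k})|+\sum_{i<2k}|f(y_i)-f(y_{i+1})|.$$
3. Set $\mathcal R=\{f:\|f\|_Y\le2\text{ and }|f(x)|\le2\text{ for all }x\in D\}$.
4. While some $p,q\in D$ satisfy $\sigma(p,q)\ge60\tau$ and $|c(p)-c(q)|\le\sigma(p,q)/10$, display them. Naming the winner $p$, intersect $\mathcal R$ with $\{f:f(p)\ge f(q)-6\tau\}$.
5. Group the tuples by their values $c(x)$ into intervals of length $6\tau$. Take one tuple from each nonempty group and return the best of them, found by a tournament.

The key fact is that the single sort in Step 2 already supplies all of the required $d\log d$ bits.

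**Lemma 4.1.** *In coordinates where $\sum_{y\in Y}\hat y\hat y^\top=I$, every $x\in D$ has $|\hat x|\le1$. For every ordering of $Y$, the range in Step 3 has volume at most $(62/k)^k$.*

**Theorem 4.2.** *SortCut is strongly truthful and returns an $\epsilon$-winner in*
$$O\Big(d\lceil\log_s d\rceil+d\log\frac2\epsilon+\frac d{\epsilon s}\Big)\ \text{ rounds.}$$

### 4.3 The Balance Algorithm

For large questions, we want each answer to be worth $\Omega(\log s)$ bits. Let $\lambda=\epsilon/(k+2)$ and $\tau=\lambda^2/(16k)$. Call $p$ and $q$ *close* if $|c(p)-c(q)|\le\lambda$ and $\sigma(p,q)\le\lambda$. For $p\in S$, let
$$\mathcal R(p,S)=\{f\in\mathcal R:f(p)\ge f(q)-2\tau\text{ for all }q\in S\}.$$

**Algorithm 2: Balance**

1. Set $\mathcal R=\{f:|f(x)|\le2\text{ for all }x\in D\}$.
2. Take a maximal set of tuples no two of which are close. If it has at most $s$ tuples, display them and return the winner. Otherwise, let $S$ consist of $s$ of them.
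3. While some $p\in S$ has $\operatorname{vol}\mathcal R(p,S)>\operatorname{vol}(\mathcal R)/\sqrt s$, delete $p$ from $S$.
4. Display $S$. If $p$ wins, replace $\mathcal R$ by $\mathcal R(p,S)$ and go to Step 2.

**Lemma 4.3.** *There is an absolute constant $C$ such that, if $s\ge C(d/\epsilon)^{12}$, Step 3 does not empty $S$.*

**Theorem 4.4.** *If $s\ge C(d/\epsilon)^{12}$, then Balance is strongly truthful and returns an $\epsilon$-winner in $O(\lceil d\log_s(d/\epsilon)\rceil)$ rounds.*

## 5 FIXED-DIMENSIONAL ALGORITHM

We now treat $d$ as a constant, as [19] does. A few coarse approximations then suffice to discard tuples permanently.

Let $\theta_d>0$ be a sufficiently small constant depending on $d$, and put
$$\theta=\min\{\theta_d,\ s^{-1/(24d)}\},\qquad \eta=\frac{\theta^d}{4\,d!\,(2d)^d}.$$
An $\eta$-winner of any set can be found in $O_d(1)$ rounds. If $s$ exceeds a constant depending on $d$, Theorem 4.4 applies. Otherwise $\eta$ is bounded below by such a constant, and Theorem 4.2 applies.

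**Algorithm 3: Shrink**

Start with $F=D$, and repeat the following phase until one tuple remains.

1. Let $j$ be the affine dimension of $F$. Choose coordinates on its affine hull in which $\operatorname{conv}F$ contains the unit ball and lies in the concentric ball of radius $j$.
2. Let $F_0=F$, and find an $\eta$-winner $p_0$ of $F_0$.
3. For $i=1,\dots,j$, let $F_i$ consist of the tuples of $F$ at distance more than $\theta$ from the affine hull of $p_0,\dots,p_{i-1}$. Find an $\eta$-winner $p_i$ of $F_i$.
4. Replace $F$ by $F\setminus F_j$.

The coordinates in Step 1 exist by John's theorem [6]. Each $F_i$ is nonempty because $\theta<1$, and $p_0$ always survives the phase.

**Lemma 5.1.** *A phase multiplies the $j$-dimensional volume of $\operatorname{conv}F$ by at most $\sqrt\theta$. Moreover, let $f$ be an affine function with spread $\Delta>0$ on $F$. If $f(p_i)\ge\max_{F_i}f-2\eta\Delta$ for every $i$, then the phase keeps every maximizer of $f$ on $F$.*

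For IRM, we do the geometry on rounded copies of the tuples but display the originals.

**Theorem 5.2.** *For fixed $d$, Shrink is strongly truthful. It solves MUD on $b$-bit values in $O(\lceil b/\log s\rceil)$ rounds, and IRM on arbitrary real values in $O(\lceil\log_s(1/\epsilon)\rceil)$ rounds for $0<\epsilon\le\frac12$. Both bounds are optimal.*

## 6 CONCLUSION

At a fixed regret ratio, strong truthfulness costs a factor $\Theta(\log d)$ in rounds. At a fixed dimensionality, it costs only a constant factor.

Two questions remain open. We have not proved the bound $O(d\log_s(d/\epsilon))$ in the whole regime where $s$ is small and both $d$ and $1/\epsilon$ grow. For pairwise questions, SortCut attains it when $\epsilon\ge1/\log d$. We also do not know whether the factor $\log d$ persists for algorithms that may violate the regret guarantee with constant probability.

## A KNOWN FACTS

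**(F1)** [5, 13] Let $X$ be a nonconstant linear function of a uniform point of a convex body, with standard deviation $\sigma$. For $t\ge0$, we have $\Pr[X<\mathbb EX-t\sigma]\ge1/e-t$.

**(F2)** [9] A convex body in $\mathbb R^k$ with identity covariance contains the unit ball around its centroid and lies in the concentric ball of radius $k+1$. Hence every $f\in\mathcal R$ satisfies
$$|f(p)-f(q)|\le|c(p)-c(q)|+(k+1)\sigma(p,q).$$

**(F3)** [10, 16] For a centered Gaussian measure $\gamma$, an origin-symmetric convex set $K$ and an origin-symmetric slab $S$, we have $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$.

**(F4)** [2] The orthogonal projection of a uniform point of $[0,1]^m$ onto an $\ell$-dimensional subspace has density at most $2^{\ell/2}$.

**(F5)** [17] Let $X$ be a convex 1-Lipschitz function of independent $[0,1]$-valued variables, with median $M$. Then $\Pr[|X-M|\ge t]\le4e^{-t^2/4}$.

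## B PROOF OF THEOREM 3.1

Constants in this appendix may depend on $\epsilon$. Put
$$r=\Big\lceil\frac5{1-\epsilon}\Big\rceil+3,\quad m=\Big\lfloor\frac d{r+1}\Big\rfloor,\quad h=\Big\lfloor\frac m{10r^2}\Big\rfloor,\quad n=sm^2,\quad L=1000\ln n.$$
Then $m$ and $h$ are $\Theta(d)$, and $L=O(m^{1/3})$.

### B.1 The Database

Draw $n$ independent tuples $x=(a_x,b_x)$ as follows.

- The *noise* $a_x\in\{0,1\}^m$ has independent entries, each equal to 1 with probability $\rho=L/m\le\frac12$.
- The *signature* $b_x\in\{0,1\}^{mr}$ consists of $m$ independent groups of $r$ attributes. Each group has a single 1 in a uniformly random position.

Any leftover attributes are set to 1 and will have weight zero. Let $\beta_x=b_x-\frac1r\mathbf 1$. This vector sums to zero on each group, has mean zero and covariance at most $I$, and satisfies $|\beta_x|^2=m(1-1/r)$.

In a sequence of tuples, call a tuple *dependent* if its noise vector is at distance less than $\sqrt L/4$ from the span of the earlier noise vectors.

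**Lemma B.1.** *With probability $1-o(1)$, the following hold.*

1. *The vectors $a_x$ are distinct, each has at most $2L$ ones, and every attribute takes the value 1.*
2. *Every sequence of at most $h+1$ distinct tuples has fewer than $h/4$ dependent tuples.*
3. *Let $H\subseteq Q\subseteq D$ with $|H|\le h$ and $|Q|\le sm^{3/2}$. Let $P$ be the orthogonal projection onto $\{\beta_y:y\in H\}^\perp$. Then for some $x\in D\setminus Q$, the vector $w=P\beta_x$ satisfies*
$$|\beta_x-w|^2\le m/r^2\qquad\text{and}\qquad|w\cdot\beta_y|\le\sqrt{mL}\quad\text{for all }y\in Q.$$

*Proof.* (1) Two noise vectors coincide with probability at most $(1-\rho)^m\le e^{-L}$. A noise vector has more than $2L$ ones with probability at most $e^{-L/3}$. An attribute is identically zero with probability at most $e^{-m}$. Take union bounds.

(2) Fix a subspace $U$ of dimension at most $m/2$, and let $X=\operatorname{dist}(a_x,U)$. Then
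$$\mathbb EX^2\ge\rho(1-\rho)(m-\dim U)\ge L/4.$$
By (F5), $\mathbb E(X-M)^2\le16$, so the median satisfies $M\ge\sqrt L/2-4$. Applying (F5) again gives, for large $d$,
$$\Pr[X<\sqrt L/4]\le e^{-L/100}=n^{-10}.$$
It suffices to treat sequences of length $h+1$. There are at most $(2n)^{h+1}$ ways to choose a sequence and $\lceil h/4\rceil$ positions in it. Exposing the tuples in order, all chosen positions are dependent with probability at most $n^{-10h/4}$. The union bound is $o(1)$.

(3) Fix the index sets $H$ and $Q$, and expose the tuples of $Q$. For $x\notin Q$, we have $\mathbb E|\beta_x-w|^2\le h$. By Markov's inequality, the first condition fails with probability at most $1/10$.

For $y\in Q$, the quantity $w\cdot\beta_y=\beta_x\cdot P\beta_y$ is a sum of independent mean-zero terms, one per group. Each term is a random entry of that group of $P\beta_y$, and $|P\beta_y|^2\le m$. By Hoeffding's inequality, the sum exceeds $\sqrt{mL}$ in absolute value with probability at most $2e^{-L/2}$.

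Thus each of the at least $n/2$ tuples outside $Q$ works independently with probability at least $1/2$. All of them fail with probability at most $2^{-n/2}$. The number of pairs $(H,Q)$ is at most $(2n+1)^{sm^{3/2}}=2^{o(n)}$. □

Fix a database with these properties.

### B.2 A Likely Transcript

For $v\in[0,1]^m$, let *user $v$* have utility $a_x\cdot v/L$. The noise vectors are distinct, so almost no such user has a tie.

Suppose an algorithm has cost $T$. We may assume $2Ts+1\le sm^{3/2}$, since otherwise the bound holds. By averaging and Markov's inequality, some correct deterministic algorithm stops within $2T$ rounds for at least half of the users $v$. It has at most $s^{2T}$ complete transcripts of that length or less. One of them is therefore produced by a set $K\subseteq[0,1]^m$ with
$$\operatorname{vol}K\ge\tfrac12s^{-2T}.\tag{1}$$

Let $Q$ consist of the tuples displayed in this transcript and its output $p$. Each winner $y$ and loser $z$ in the same round give a constraint
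$$g_{yz}(v)=(a_y-a_z)\cdot v/L>0.$$
Up to a null set, $K$ is the convex subset of the cube defined by these constraints. Its centroid $v_0$ satisfies all of them strictly.

Put $\delta=2r\sqrt{L/m}$. Call a constraint *tight* if $g_{yz}(v_0)\le\delta$. Let $H$ be the set of tuples that occur in tight constraints.

### B.3 Correctness Requires Many Tight Constraints

We claim that $|H|>h$. Suppose not, and take $x$ and $w$ from Lemma B.1(3).

The vector $w$ sums to zero on each group. Let $t_i\ge0$ be minus its smallest entry in group $i$, and let $t=\sum_it_i$. Every entry of $\beta_x$ is at least $-1/r$, so Cauchy–Schwarz gives
$$t\le m/r+\sqrt m\,|\beta_x-w|\le2m/r.$$

Define a new user with weights $v_0/L$ on the noise. On group $i$, the weights are the entries of $w$ increased by $t_i$ and multiplied by $r/m$. All weights are nonnegative. The resulting utility is
$$f(y)=\frac{a_y\cdot v_0}L+\frac rm\,(w\cdot\beta_y+t).$$

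Compare this user with user $v_0$. The utility difference in a tight constraint is unchanged, because $w\cdot\beta_y=0$ for $y\in H$. Every other difference within $Q$ changes by at most $\delta$. All constraints thus remain strictly satisfied, and the algorithm again returns $p$. However, for large $d$,
$$f(p)\le2+\delta/2+2\le5,\qquad f(x)\ge\frac rm|w|^2\ge r\Big(1-\frac1r-\frac1{r^2}\Big)\ge r-2.$$
The regret ratio of $p$ is at least $1-5/(r-2)>\epsilon$, a contradiction.

### B.4 Many Tight Constraints Make the Transcript Unlikely

View the tight constraints as edges of a graph on $H$. Add edges one at a time until they cover $h$ or $h+1$ vertices, and take a rooted spanning forest of this subgraph. Every component has at least two vertices, so at least $h/2$ vertices are not roots.

Order the vertices so that parents precede children. By Lemma B.1(2), we can choose $\ell=\lceil h/4\rceil$ non-root vertices that are not dependent. Let $g_1,\dots,g_\ell$ be the constraints joining them to their parents, in order.

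The noise vector of a vertex's parent, and all earlier gradients, lie in the span of the noise vectors preceding that vertex. So the gradient of each $g_i$ is at distance at least $1/(4\sqrt L)$ from the span of the earlier gradients. By (F4), for $v$ uniform in the cube, the vector $(g_1(v),\dots,g_\ell(v))$ has density at most $(4\sqrt{2L})^\ell$.

On $K$, the $g_i$ are nonnegative and their sum has mean at most $\ell\delta$. Hence at least half of $K$ is mapped into the simplex $\{z\ge0:\sum_iz_i\le2\ell\delta\}$. This simplex has volume $(2\ell\delta)^\ell/\ell!\le(2e\delta)^\ell$. Therefore, for large $d$,
$$\tfrac12\operatorname{vol}K\le\big(8e\delta\sqrt{2L}\big)^\ell=\big(O(L/\sqrt m)\big)^\ell\le m^{-\ell/7}.$$
With (1), this gives $2T\log_2s+2\ge(\ell/7)\log_2m$. Since $\ell=\Theta(d)$, we conclude that $T=\Omega(d\log_sd)$. □

## C REMAINING PROOFS

**Proof of Lemma 3.2.** Split the attributes into $\lfloor d/2\rfloor$ pairs, and set any leftover attribute to 1. In each pair allow the values $(i/q,\,1-i^2/q^2)$ for $i=0,\dots,q$. Let $D$ contain all combinations.

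A user chooses an index $j\in\{0,\dots,q\}$ for each pair and gives that pair the weights $(2j/q,1)$. The pair contributes $1+j^2/q^2-(i-j)^2/q^2$. The maximum utility is at most $d$, and a wrong index loses at least $1/q^2$.

If $\epsilon<1/(dq^2)$, these $(q+1)^{\lfloor d/2\rfloor}$ users require distinct outputs. An $s$-ary decision tree then has average depth at least $\lfloor d/2\rfloor\log_s(q+1)$ on them. Take $q=\lfloor\epsilon^{-1/4}\rfloor$ for IRM and $q=2^{\lfloor b/2\rfloor}$ for MUD. □

**Proof of Lemma 3.3.** Let $a\in\operatorname{conv}D$ maximize $\prod_ia_i$. First-order optimality gives $\sum_ix_i/a_i\le d$ for all $x\in D$. Put $t_i=u_ia_i$ and $h=\epsilon(u\cdot a)/(4d)$.

For an integer $j$, the quantity $t_i-jh$ is a known linear form in $u$. Suppose we can test its sign, with an arbitrary answer allowed when its absolute value is at most $h$. Doubling followed by binary search finds $n_i$ with $|t_i-n_ih|\le2h$ in $O(\log(2+t_i/h))$ tests. Since $\sum_it_i/h=4d/\epsilon$, concavity bounds the total by $O(d\log(2/\epsilon))$.

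For every $x\in D$, the estimate $h\sum_in_ix_i/a_i$ differs from $u\cdot x$ by at most $2hd=\epsilon(u\cdot a)/2$. As $u\cdot a$ is at most the best utility, a maximizer of $\sum_in_ix_i/a_i$ has regret ratio at most $\epsilon$.

It remains to perform $\lfloor\log_2s\rfloor$ adaptive tests in one round. Every tested form has absolute value at most $Mh$, where $M=10d/\epsilon$. Put $\zeta=1/(2M)$. To each of the at most $s$ paths through the next tests, assign the linear form $\sum_i\pm\zeta^ig_i$. Here $g_i$ is the form tested at depth $i$, and the sign is that of the branch taken.

Suppose a path takes the wrong branch at depth $i$, where $|g_i(u)|>h$. Any path that first differs from it at that depth has a value larger by at least
$$2\zeta^ih-\frac{2Mh\zeta^{i+1}}{1-\zeta}>0.$$
So a path of maximum value gives only permitted answers. A common scaling and translation turns the coefficient vectors of these forms into tuples in $(0,1]^d$, which we display. □

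**Proof of Lemma 4.1.** The bound $|\hat x|\le1$ is immediate for $x\in Y$. For $x\notin Y$, let $G=I+\hat x\hat x^\top$, whose determinant is $1+|\hat x|^2$. The $2k+1$ numbers $\hat y^\top G^{-1}\hat y$, for $y\in Y\cup\{x\}$, sum to $k$. One of them is below $1/2$, and removing that tuple multiplies the determinant by more than $1/2$. Maximality of $Y$ gives $1+|\hat x|^2\le2$.

The map $f\mapsto(f(y_1),\dots,f(y_{2k}))$ is an isometry onto a $k$-dimensional subspace $V$ of $\mathbb R^{2k}$. Let $h_i\in\mathbb R^{2k}$ consist of $i$ ones followed by zeros. If $\|f\|_Y\le2$, the image of $f$ lies in $\operatorname{conv}\{\pm2h_i\}$. It therefore also lies in the orthogonal projection of that polytope onto $V$.

By Carathéodory's theorem, this projection is covered by $\binom{2k}k\le4^k$ cross-polytopes, each generated by the projections of $k$ of the vectors $2h_i$. For $0=i_0<i_1<\dots<i_k\le2k$, the parallelepiped spanned by $h_{i_1},\dots,h_{i_k}$ has volume
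$$\prod_{j=1}^k\sqrt{i_j-i_{j-1}}\le2^{k/2}.$$
Projection does not increase this volume. The total volume is thus at most $4^k\cdot4^k2^{k/2}/k!\le(62/k)^k$. □

**Proof of Theorem 4.2.** Since $Y$ is sorted, $\|f^*\|_Y=f^*(y_1)\le1$. So $f^*$ lies in the initial range, and no cut removes it.

*Correctness.* Let $p$ and $q$ be in the same group in Step 5. Then $|c(p)-c(q)|\le6\tau$. Since Step 4 has stopped, $\sigma(p,q)<60\tau$. By (F2),
$$|f^*(p)-f^*(q)|\le6\tau+60(k+1)\tau\le\epsilon.$$
Applying this to the group of the favorite shows that the output is an $\epsilon$-winner.

*Steps 2 and 5.* Sorting with an $s$-ary tournament tree takes $O(d\lceil\log_sd\rceil)$ rounds. Since $|c(x)|\le2$, there are $O(d/\epsilon)$ groups. Their tournament takes $O(1+d/(\epsilon s))$ rounds.

*Step 4.* Use the coordinates of Lemma 4.1. A cut removes every $f$ for which $f(p)-f(q)$ is more than $\sigma(p,q)/5$ below its mean. By (F1), this is at least a $1/e-1/5>1/6$ fraction of $\mathcal R$. After $t$ cuts,
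$$\operatorname{vol}\mathcal R\le(62/k)^k(5/6)^t.\tag{2}$$

For a lower bound, fix these $t$ cuts and let $g\sim N(0,\tau^2I)$. We have $\mathbb E\|g\|_Y\le4k\tau$ and $\mathbb E|g|\le\tau\sqrt k$. So the symmetric convex event $\{\|g\|_Y\le1,\ |g|\le1\}$ has probability at least $1/2$. On this event, $f^*+g$ lies in the initial range.

A cut on $p,q$ keeps $f^*+g$ whenever $|g(p)-g(q)|\le6\tau$. Since $|\hat p-\hat q|\le2$, this slab has probability at least $0.99$. By (F3), $\Pr[f^*+g\in\mathcal R]\ge\frac12(0.99)^t$. The density of $g$ is at most $\tau^{-k}$, so
$$\operatorname{vol}\mathcal R\ge\tfrac12(0.99)^t\Big(\frac\epsilon{126k}\Big)^k.\tag{3}$$
The factors $k^{-k}$ in (2) and (3) cancel, and we obtain $t=O(k\log(2/\epsilon))$. □

**Proof of Lemma 4.3.** Choose coordinates in which $\mathcal R$ has identity covariance. Then $\sigma(p,q)=|\hat p-\hat q|$ and $|\hat p|\le2$.

Let $p_1,p_2,\dots$ be the deleted tuples, in order. Let $A_i=\mathcal R(p_i,S)$ at the time $p_i$ is deleted. Give each pair $(i,f)$ with $f\in A_i$ a *type*, which records:

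- the interval of length $\lambda$ containing $c(p_i)\in[-2,2]$;
- the interval of length $\lambda^2/4$ containing $|\hat p_i|^2\in[0,4]$;
- the interval of length $\tau$ containing $f(p_i)\in[-2,2]$.

There are $B=O((d/\epsilon)^6)$ types.

Fix a type, and translate the part of each $A_i$ having that type by $\hat p_i/(2k)$. We claim that the translates are disjoint. Suppose instead that
$$f+\frac{\hat p}{2k}=f'+\frac{\hat q}{2k},$$
where $p=p_i$, $q=p_j$, $i<j$, and the pairs $(i,f)$ and $(j,f')$ have this type.

The tuple $q$ was still in $S$ when $p$ was deleted, so
$$f(q)\le f(p)+2\tau\le f'(q)+3\tau.$$
On the other hand, $p$ and $q$ are not close, although $|c(p)-c(q)|\le\lambda$. Hence $|\hat p-\hat q|>\lambda$, and
$$f'(q)-f(q)=\frac{(\hat p-\hat q)\cdot\hat q}{2k}=\frac{|\hat p|^2-|\hat q|^2-|\hat p-\hat q|^2}{4k}<-\frac{3\lambda^2}{16k}=-3\tau.$$
This is a contradiction.

By (F2), $\hat p_i/(2k)\in(\mathcal R-c)/k$. All translates therefore lie in $\mathcal R+(\mathcal R-c)/k$, which has volume at most $e\operatorname{vol}\mathcal R$. Summing over types gives
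$$\sum_i\operatorname{vol}A_i\le eB\operatorname{vol}\mathcal R.$$
Each term exceeds $\operatorname{vol}(\mathcal R)/\sqrt s$, so fewer than $eB\sqrt s$ tuples are deleted. This is less than $s$ when $C$ is large enough. □

**Proof of Theorem 4.4.** The range always contains $f^*+\{g:|g(x)|\le\tau\text{ for all }x\in D\}$. This set has $(\tau/2)^k$ times the initial volume. By Lemma 4.3, Step 4 is well defined, and each execution divides the volume by at least $\sqrt s$. It is therefore executed at most $2k\log_s(2/\tau)=O(d\log_s(d/\epsilon))$ times.

In the last round, the favorite is close to a displayed tuple. By (F2), their values under $f^*$ differ by at most $(k+2)\lambda=\epsilon$. □

**Proof of Theorem 3.4.** For bounded $d$, the lower bounds only require that some database needs one round, which is clear. So let $d$ be large.

For true tuples, the lower bound is Theorem 3.1. If $s\ge C(d/\epsilon)^{12}$, the upper bound is Theorem 4.4. Otherwise $\log_sd=\Omega(1)$, and Theorem 4.2 gives $O(d\log_sd)$.

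For artificial tuples, the upper bound is Lemma 3.3. For the lower bound, take $r$ and $m$ as in Appendix B. By the Chernoff bound, there are $2^{\Omega(d)}$ signatures any two of which agree in at most $2m/r$ groups. Use them as the database, padded with ones, and as the utility vectors, padded with zeros. Since $2/r<1-\epsilon$, each user accepts only its own signature. Counting leaves gives $\Omega(d/\log s)$ rounds. □

**Proof of Lemma 5.1.** The surviving tuples lie in a slab of width $2\theta$ inside a ball of radius $j$. Their hull has volume at most $2\theta(2j)^{j-1}$. Since $\operatorname{conv}F$ contains the unit ball, the volume ratio is at most $\sqrt\theta$ when $\theta_d$ is small enough.

Suppose $F_j$ contains a maximizer of $f$ on $F$. Since $F_0\supseteq\dots\supseteq F_j$, every $f(p_i)$ is within $2\eta\Delta$ of the maximum. The diameter of $F$ is at most $2j$, so $\Delta\le2j|\nabla f|$. The simplex with vertices $p_0,\dots,p_j$ therefore lies in a slab of width $4j\eta$. Its volume is at most
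$$2\eta(2j)^j<\theta^j/j!.$$
But each $p_i$ with $i\ge1$ is at distance more than $\theta$ from the affine hull of its predecessors. So the volume exceeds $\theta^j/j!$, a contradiction. □

**Proof of Theorem 5.2.** *MUD.* By Lemma 5.1, $F$ always contains a favorite. If the utility becomes constant on $F$, every remaining tuple is a favorite.

Scale the original coordinates by $2^b$ to make them integers. While $F$ has affine dimension $j$, the $j$-dimensional volume of its hull lies between $1/j!$ and $(\sqrt d\,2^b)^j$. The dimension therefore drops after $O_d(1+b/\log(1/\theta))$ phases. Each phase takes $O_d(1)$ rounds, and $\log(1/\theta)\ge(\log s)/(24d)$. The total is $O_d(\lceil b/\log s\rceil)$.

*IRM.* Normalize $\sum_iu_i=1$, so that the best utility is at least $1/d$. Let $b=\lceil\log_2(3d/(\epsilon\eta))\rceil$ and $\gamma=2^{-b}$. Round all values down to multiples of $\gamma$, and keep one original tuple for each rounded point. Run Shrink on the rounded points, finding every $\eta$-winner among the corresponding originals.

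Let $f$ be the utility of the rounded points, and let $\Delta$ be its spread on the current $F$. Rounding lowers each utility by at most $\gamma$, so
$$f(p_i)\ge\max_{F_i}f-\eta\Delta-2\gamma.$$
As long as $\Delta\ge2\gamma/\eta$, Lemma 5.1 applies and a global maximizer of $f$ survives. When $\Delta<2\gamma/\eta$ first holds, every remaining original tuple is within $2\gamma/\eta+\gamma\le\epsilon/d$ of the best utility in $D$. The output is one of these tuples, so its regret ratio is at most $\epsilon$.

The volume reduction in Lemma 5.1 holds in every phase, and $b=O_d(\log(1/\epsilon)+\log s)$. The number of rounds is thus $O_d(\lceil\log_s(1/\epsilon)\rceil)$.

Both bounds are optimal by Lemma 3.2 and the fact that some databases need at least one round. □
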